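# The Exact Error of Generalized Belief Propagation with Large Regions for the 2D Ising Model

Claude

*Autonomous unpublished manuscript*

***Abstract*—Generalized belief propagation (GBP) with square regions estimates the partition function of the 2D Ising model very accurately. We ask what happens to its error when the region graph is kept fixed and the squares are enlarged to side length $k$. For the zero-field model, the factor lost per square does not tend to 1. Away from the critical point it converges to an explicit infinite product, and at the critical point it grows as $k^{1/24+o(1)}$. These results concern the global minimum of the non-convex region-based free energy, and they cover every temperature.**

## I. Introduction

A region graph $\mathcal R$ replaces the partition function $Z$ of a graphical model by an estimate $Z_{\mathcal R}$, obtained by minimizing a free energy assembled from local pieces [2], [3]. Generalized belief propagation (GBP) searches for stationary points of this free energy. On two-dimensional grids with square regions, the estimate is remarkably good in practice [4].

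For log-supermodular models, Ruozzi [5] proved that the simpler Bethe estimate is a lower bound on $Z$. Chan *et al.* [1] gave lower bounds of this kind for GBP on Ising grids of size at most $5\times5$ or of size $3\times n$. They also computed the approximation ratio of the $3\times3$ grid, and reported that $Z\approx Z_{\mathcal R}$ on larger grids. Series corrections to message-passing estimates are studied in [6]–[8], with convergence guarantees when loop weights are small enough. Enlarged regions are studied numerically in [9], and a related block algorithm in [10].

The $3\times3$ formula of [1, Theorem 9] attributes the error to the point where four squares meet. This suggests the following question. *If the squares are enlarged and the region graph is unchanged, how much is lost at each meeting point?*

Let $\Gamma_k$ be the factor by which $Z$ exceeds $Z_{\mathcal R}$, per square of side $k$, on a large grid with coupling $J$ and no external field. Our main result (see Section III) is that, as $k\to\infty$,

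$$
\Gamma_k=\begin{cases}
(1+q^2)(1+q^4)(1+q^6)\cdots+o(1), & J<J_c,\\
k^{1/24+o(1)}, & J=J_c,\\
(1+q^3)(1+q^5)(1+q^7)\cdots+o(1), & J>J_c,
\end{cases}
$$

where $J_c$ is the critical coupling and $q$ is the elliptic nome of Onsager's solution. To our knowledge, neither the limits nor the critical exponent were known. The proof has two parts.

- We bound the optimum of the variational problem from above and below by true Ising partition functions on branched surfaces. The bounds meet as the number of sheets grows. No fixed point has to be located.
- We evaluate these partition functions by showing that each branch point contributes separately.

The second part adapts ideas from statistical physics. The spectrum that appears is that of Baxter's corner transfer matrix [11, Ch. 13], obtained from Toeplitz matrices by Its, Jin, and Korepin [12]. The logarithmic contribution of a branch point was predicted by Cardy and Peschel [13], and slit surfaces are the replica construction of [14]. We prove the versions that we need. It is also familiar that correlations around corners survive coarse-graining [15]. The closest analogue of our result is due to Orús [16], who studied approximations of quantum chains by products of block states. Using conformal field theory, he derived a loss of $\frac{c}{12}\log\xi$ per block near criticality, for central charge $c$ and correlation length $\xi$. At criticality he obtained an upper bound with twice that coefficient.

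Section II defines the approximation and Section III states the theorems. Section IV derives them from two claims about surfaces, which are proved in the Appendix. Section V contains closing remarks.

## II. Region-Based Approximations and GBP

The Ising model on a finite graph has spins $\sigma_i\in\{\pm1\}$ and partition function

$$Z\triangleq\sum_\sigma\prod_{e}e^{J\sigma_e},\qquad \sigma_e\triangleq\sigma_i\sigma_j\ \text{ for } e=\{i,j\}.$$

We take $J>0$. On a grid, the case $J<0$ reduces to this one by flipping a sublattice.

*Definition 1 (Block region graph):* Divide the $(Mk+1)\times(Mk+1)$ grid into $M^2$ *blocks* of $(k+1)\times(k+1)$ sites, with neighboring blocks sharing a *side* of $k+1$ sites. The regions of $\mathcal R$ are the blocks, the shared sides, and the corners shared by four blocks. Their counting numbers $c_R$ are $+1$, $-1$, and $+1$, respectively. □

For $k=1$ this is the region graph of [1].

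*Definition 2 (Region-based approximation):* Beliefs $\{b_R\}$ are distributions on the spins of the regions that are consistent under marginalization. With $H$ denoting entropy, set

$$F_{\mathcal R}\triangleq-\sum_R c_R\Big(H(b_R)+J\sum_{e\subset R}\mathbb E_{b_R}\sigma_e\Big),\qquad -\log Z_{\mathcal R}\triangleq\min_{\{b_R\}}F_{\mathcal R}.\quad\square$$

Every GBP fixed point gives an estimate that is at most $Z_{\mathcal R}$.

Contrary to a remark in [1, Sec. III], $F_{\mathcal R}$ is not convex for $M\ge3$. To see this, let the spins be constant on each sublattice, with two unbiased values that agree with probability $t$. These beliefs are affine in $t$. Along them, $F_{\mathcal R}$ is an affine function plus $M(M-2)$ times the binary entropy of $t$.

Let $f=f(J)$ be the limit of $\log Z$ per site on large grids. Define the dual coupling $J^*$ by $\sinh2J\,\sinh2J^*=1$, so that $J=J^*$ exactly at $J_c$. For $J\ne J_c$ put

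$$\kappa\triangleq\min\{\sinh^22J,\ \sinh^22J^*\},\qquad q\triangleq\exp\Big(-\pi\,\frac{K(\sqrt{1-\kappa^2})}{K(\kappa)}\Big),$$

where $K(\kappa)=\int_0^{\pi/2}(1-\kappa^2\sin^2\theta)^{-1/2}d\theta$.

## III. Approximation Ratio

We first reduce the problem to one block. Let $x$ be the configuration on the boundary of a block, with sides $x_1,\dots,x_4$ and corner spins $c_1,\dots,c_4$ in cyclic order. Let $A(x)$ be the weight of the block, summed over its interior spins, with coupling $J/2$ on its boundary edges. For a distribution $b$ of $x$, define

$$\Phi(b)\triangleq\mathbb E\log A(x)+H(x)-\frac12\sum_{i=1}^4H(x_i)+\frac14\sum_{i=1}^4H(c_i),\qquad \Phi_k\triangleq\max_b\Phi(b).$$

*Lemma 1:* The limit $\Gamma_k(J)\triangleq\lim_{M\to\infty}(Z/Z_{\mathcal R})^{1/M^2}$ exists, and

$$\log\Gamma_k(J)=k^2f-\Phi_k. \tag{1}$$

*Proof:* In $-F_{\mathcal R}$, divide the term of each side between its two blocks, and the term of each corner among its four blocks. Up to $O(M)$ from the outer boundary, this gives a sum of $M^2$ identical functionals. Optimizing the conditional law of the interior spins turns each of them into $\Phi$. Hence $\log Z_{\mathcal R}\le M^2\Phi_k+O(M)$.

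Conversely, place a maximizer on one block and reflect it successively in the sides. The resulting beliefs are consistent and $\Phi$ is invariant under reflections, so the bound is attained up to $O(M)$. Finally, $\log Z=M^2k^2f+o(M^2)$. ∎

*Theorem 2:* For fixed $J\neq J_c$,

$$\lim_{k\to\infty}\Gamma_k(J)=\begin{cases}\prod_{j\ge1}(1+q^{2j}),&J<J_c,\\[2pt] \prod_{j\ge1}(1+q^{2j+1}),&J>J_c.\end{cases}$$

*Theorem 3:* Let $\ell\triangleq\min\{k,|J-J_c|^{-1}\}$. If $k$ and $J$ vary in any way such that $\ell\to\infty$, then

$$\log\Gamma_k(J)=\Big(\frac1{24}+o(1)\Big)\log\ell .$$

In particular, $\Gamma_k(J_c)=k^{1/24+o(1)}$.

The error in $\log Z$ per site is $k^{-2}\log\Gamma_k$. At criticality it is therefore asymptotic to $(\log k)/(24k^2)$.

## IV. Proof of Theorems 2 and 3

We first state our tools and treat a grid of four blocks. We then represent bounds on $\Phi_k$ by surfaces and deduce both theorems.

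### A. Tools

Let $\mathbb T$ be the torus made of $2\times2$ blocks. A *surface* $S$ is a finite connected cover of $\mathbb T$, branched only over the four block corners. It carries the lifted square lattice. We write $Z(S)$ for its Ising partition function and $|S|$ for its number of blocks. A *tip* is a branch point $v$, at which $n_v\ge2$ sheets meet. The way the blocks are glued stays fixed as $k$ varies. Put

$$\Xi(S)\triangleq\log Z(S)-|S|k^2f .$$

If $J>J_c$, the *phase* of a side is $+$ when the sum of its spins is non-negative, and $-$ otherwise. If $J<J_c$, there is only one phase, and every side has phase $+$.

Let $\mathcal N\triangleq\{0,2,4,\dots\}$ if $J<J_c$, and $\mathcal N\triangleq\{1,3,5,\dots\}$ if $J>J_c$. With all products taken over $j\in\mathcal N$, define

$$P\triangleq\prod(1+q^j),\qquad G_n(\pm)\triangleq\frac{\prod(1+q^{jn})\pm\prod(1-q^{jn})}{2P^n}.$$

Set $\lambda_+\triangleq1/P$ and $\lambda_-\triangleq q^{\min\mathcal N}/P$. Then

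$$G_n(c)/\lambda_c^n\to1\quad(n\to\infty), \tag{2}$$

and the limit asserted in Theorem 2 is $1/(\lambda_++\lambda_-)$.

*Claim 4:* Fix $J\ne J_c$ and a surface $S$, and let $k\to\infty$. With probability tending to 1, all sides have the same phase. For each phase $s$ and all signs $(c_v)$, the total weight of the configurations in which all sides have phase $s$ and $\sigma_v=sc_v$ at all tips is

$$e^{|S|k^2f}\Big(\prod_vG_{n_v}(c_v)+o(1)\Big).$$

*Claim 5:* For a fixed surface $S$, as $\ell\to\infty$,

$$\Xi(S)=-\Big(\frac1{24}\sum_v\big(n_v-n_v^{-1}\big)+o(1)\Big)\log\ell .$$

*Claim 6:* Let $C$ be a non-negative matrix with operator norm $\|C\|$. For every random pair $(y,y')$,

$$\mathbb E\log C(y,y')+H(y,y')-\tfrac12H(y)-\tfrac12H(y')\le\log\|C\|.$$

*Proof:* Let $b_1,b_2$ be the marginals. By Jensen's inequality, the left side is at most $\log\sum C(y,y')\sqrt{b_1(y)b_2(y')}$. Both $\sqrt{b_1}$ and $\sqrt{b_2}$ are unit vectors. ∎

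### B. Motivating Example: Four Blocks

Take $M=2$ and fix the central spin $c$. Let $C_c(y,y')$ be the weight of one block as a function of its two shared sides. These sides carry coupling $J/2$, and all other spins are summed out. Then $Z=\sum_c\operatorname{tr}C_c^4$.

After optimizing over the other spins, $-F_{\mathcal R}$ is $H(c)$ plus four copies of the expression in Claim 6, conditioned on $c$. Equality holds for the consistent beliefs proportional to $a(y)C_c(y,y')a(y')$, where $a$ is the Perron vector of the symmetric matrix $C_c$. Optimizing the law of $c$ gives

$$\frac{Z}{Z_{\mathcal R}}=\frac{\sum_c\operatorname{tr}C_c^4}{\sum_c\|C_c\|^4}.$$

For $k=1$ the matrices are $2\times2$, and this is [1, Theorem 9]. In general, $C_c$ is a corner transfer matrix, and the approximation retains one eigenvalue for each value of $c$. On a large grid each side joins two corners, so the optimization no longer separates in this way.

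### C. Representation by Surfaces

We use three families of surfaces, indexed by an even integer $n\ge2$.

1. Regard $A$ as a matrix with rows $(x_1,x_3)$ and columns $(x_2,x_4)$, with zero entries where the corners disagree. Then $\operatorname{tr}(AA^{\mathsf T})^{2n}=Z(S'_n)$. The surface $S'_n$ is a cyclic sequence of $4n$ blocks, in which consecutive blocks alternately share both horizontal and both vertical sides. Reducing indices modulo 4 maps it onto $\mathbb T$. It has four tips with $n$ sheets each.
2. Slit $\mathbb T$ along one side. Let $B(y,y')$ be its weight when the two lips carry configurations $y,y'$ and coupling $J/2$. Set $B(y,y')=0$ if the endpoint spins differ. By reflection $B$ is symmetric, so $B^n$ is positive semidefinite. Moreover, $\operatorname{tr}B^n=Z(S''_n)$, where $S''_n$ has $4n$ blocks and two tips with $n$ sheets each.
3. Slit all eight sides of $\mathbb T$, and insert into each slit the chain of $n$ slit tori described by $B^n$. The resulting surface $S'''_n$ has $4+32n$ blocks and four tips with $4n+1$ sheets each.

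*Claim 7:* For every positive function $A'$ of the boundary configuration and every $b$,

$$\Phi(b)\le\frac1{4n}\log\operatorname{tr}(A'A'^{\mathsf T})^{2n}+\mathbb E\log\frac A{A'}-\frac{I(x_1;x_3)+I(x_2;x_4)}2+\frac14\sum_iH(c_i),$$

where $I(\cdot\,;\cdot)$ is mutual information.

*Proof:* Apply Claim 6 to $A'$, with $y=(x_1,x_3)$ and $y'=(x_2,x_4)$. Then use $\|A'\|^{4n}\le\operatorname{tr}(A'A'^{\mathsf T})^{2n}$. ∎

For the lower bound, let $k\geq3$, and let $\mathcal X$ be either the set of all side configurations or the set of those with phase $+$. Let $\tau(c,c')$ be the sum of $B^n(y,y)$ over $y\in\mathcal X$ with endpoint spins $c,c'$. Let $Z(S'''_n;\mathbf c)$ be the weight of the configurations with tip spins $\mathbf c=(c_1,\dots,c_4)$ in which all sides of the four original blocks belong to $\mathcal X$.

*Claim 8:* If $c_1,\dots,c_4$ are independent with common law $\varpi$, and $c_5\triangleq c_1$, then

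$$\Phi_k\ge H(\varpi)+\frac14\,\mathbb E\log\frac{Z(S'''_n;\mathbf c)}{\prod_{i=1}^4\tau(c_i,c_{i+1})^2}.$$

*Proof:* For $y\in\mathcal X$ with endpoint spins $c,c'$, put $Q(y)\triangleq B^n(y,y)/\tau(c,c')$, and put $Q=0$ outside $\mathcal X$. For fixed endpoint spins, $Q$ is a probability distribution. Let $W(\mathbf c)$ be the sum of $A(x)\prod_i\sqrt{Q(x_i)}$ over all $x$ with corners $\mathbf c$.

Define $b$ by first drawing $\mathbf c$, and then drawing $x$ with probability proportional to its term in $W(\mathbf c)$. By Gibbs' inequality,

$$
\begin{aligned}
\mathbb E\log A+H(x\mid\mathbf c)&=\mathbb E\log W-\frac12\sum_i\mathbb E\log Q(x_i)\\
&\ge\mathbb E\log W+\frac12\sum_iH(x_i\mid c_i,c_{i+1}).
\end{aligned}
$$

The corner spins contribute $(4-4+1)H(\varpi)$ to $\Phi(b)$. Therefore $\Phi(b)\ge H(\varpi)+\mathbb E\log W$.

Since $B^n$ is positive semidefinite, $B^n(y,y')\le\tau(c,c')\sqrt{Q(y)Q(y')}$ for $y,y'\in\mathcal X$. Apply this at the eight slits in $Z(S'''_n;\mathbf c)$. The sum then factorizes over the four original blocks, and we obtain

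$$Z(S'''_n;\mathbf c)\le W(\mathbf c)^4\prod_i\tau(c_i,c_{i+1})^2.\qquad∎$$

### D. Proof of Theorem 2

By (1), we must show that $\Phi_k-k^2f\to\log(\lambda_++\lambda_-)$. Put $\varpi(c)\triangleq\lambda_c/(\lambda_++\lambda_-)$.

*Lower bound.* In Claim 8, let $\mathcal X$ be the set of configurations with phase $+$. Claim 4 evaluates the numerator and the denominator, and gives

$$\liminf_k\,(\Phi_k-k^2f)\ge H(\varpi)+\sum_c\varpi(c)\log\frac{G_{4n+1}(c)}{G_n(c)^4}.$$

By (2), as $n\to\infty$ the right side tends to $H(\varpi)+\sum_c\varpi(c)\log\lambda_c=\log(\lambda_++\lambda_-)$.

*Upper bound.* Let $b$ be arbitrary, and let $s_i$ be the phase of $x_i$. Put $D\triangleq(s_1s_2,s_1s_3,s_1s_4)$, and let $\mathcal E$ be the event $D\ne(+,+,+)$. Any one phase and $D$ determine all four phases. Hence

$$I(x_1;x_3)\ge H(s_1)-H(D),\qquad I(x_2;x_4)\ge H(s_2)-H(D)\ge H(s_1)-2H(D).$$

For any $L>0$, Gibbs' inequality gives

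$$H(c_i)\le H(s_1)-\mathbb E\log\varpi(s_1c_i),\qquad H(D)\le L\,b(\mathcal E)+7e^{-L}.$$

Apply Claim 7 with $A'\triangleq A\,e^{2L\mathbf 1_{\mathcal E}}\prod_i\varpi(s_1c_i)^{-1/4}$. The terms $H(s_1)$ cancel, leaving

$$\Phi_k\le\frac1{4n}\log\operatorname{tr}(A'A'^{\mathsf T})^{2n}+14e^{-L}.$$

The trace is the partition function of $S'_n$ with an extra factor that is bounded independently of $k$. When all sides have phase $s$, this factor is $\prod_v\varpi(s\sigma_v)^{-n}$. There are at most two phases, so Claim 4 yields

$$\limsup_k\,(\Phi_k-k^2f)\le\frac{\log2}{4n}+\frac1n\log\sum_c\frac{G_n(c)}{\varpi(c)^{n}}+14e^{-L}.$$

Let $n,L\to\infty$ and use (2). ∎

### E. Proof of Theorem 3

Claim 7 with $A'=A$ gives $\Phi_k\le\log2+\frac1{4n}\log Z(S'_n)$.

In Claim 8, let $\mathcal X$ contain all configurations and let $\varpi$ be concentrated on $+$. Then $\tau(+,+)\le Z(S''_n)$. By the FKG inequality, $Z(S'''_n;+,+,+,+)\ge2^{-4}Z(S'''_n)$. Together with (1), these bounds give

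$$-\frac{\Xi(S'_n)}{4n}-\log2\ \le\ \log\Gamma_k\ \le\ 2\,\Xi(S''_n)-\frac{\Xi(S'''_n)}4+\log2 .$$

By Claim 5, every limit point of $24\log\Gamma_k/\log\ell$ lies between $1-n^{-2}$ and $1+\frac4n-\frac1{4n+1}$. Let $n\to\infty$. ∎

## V. Discussion

The product $P$ has one factor for each mode of the corner transfer matrix. Theorem 2 says that the approximation recovers exactly the lowest mode and loses all the others. The lost factors are close to 1 even quite near $J_c\approx0.4407$. The limit of $\Gamma_k$ is about $1.004$ at $J=0.40$ and about $1.08$ at $J=0.44$. For large regions, this quantifies the observation $Z\approx Z_{\mathcal R}$ of [1].

The exponent $1/24$ is one twelfth of the central charge of the Ising model. The surface bounds rest on reflection symmetry, so we conjecture the exponent $c/12$ for other reflection-symmetric critical models, such as the three-state Potts model. We have not treated external fields, and we do not show that a particular message-passing schedule finds the global minimum.

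## Appendix: Proof of Claims 4 and 5

Put $\mu\triangleq2|J-J^*|$. The letters $C$ and $\epsilon$ denote positive constants that may depend on the surface, but not on $k$ or $J$.

### A. Classical Facts

We use Griffiths' inequalities and the random-cluster representation, with its domain Markov property, monotonicity in boundary conditions, and planar duality [17]. Spins are obtained by giving each cluster an independent uniform sign. For $J\ne J_c$, the nearest-neighbor correlation in $\mathbb Z^2$ is $f'/2$. We also use the following facts.

**(F1)** For $J<J_c$, the center of a wired box of radius $r$ is connected to its boundary with probability at most $8re^{-\mu r}$. This is the Simon–Lieb inequality [18], combined with the bound $\langle\sigma_0\sigma_y\rangle\le e^{-\mu\|y\|_\infty}$ given by the exact correlation length [19].

**(F2)** [20] On a ring of even length $N$, let $X=\sum\sigma^x_j$ and $Y=\sum\sigma^z_j\sigma^z_{j+1}$. The transfer matrix is proportional to $V=e^{JY/2}e^{J^*X}e^{JY/2}$. There is an invariant subspace $\bigotimes_p\mathbb C^2$ of flip-even vectors, indexed by $p=\frac\pi N,\frac{3\pi}N,\dots,\pi-\frac\pi N$, on which

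$$Y=\sum_p2\tau_3,\qquad X=\sum_p2(\tau_1\sin p-\tau_3\cos p).$$

Here $\tau_1,\tau_3$ are Pauli matrices acting on the factor $p$.

**(F3)** [19], [20] Write $\sigma^z_{j-1}\sigma^z_j=i\psi_j\bar\psi_j$ and $\sigma^x_j=i\bar\psi_j\psi_{j+1}$ in terms of Majorana operators. The Perron vector of $V$ satisfies Wick's rule. As $N\to\infty$, its only nontrivial covariances $\langle i\psi_j\bar\psi_l\rangle$ tend to the real Fourier coefficients $u_{j-l}$ of a function $u$ satisfying

$$u(z)^2=\frac{(z-\alpha)(z-\beta)}{(1-\alpha z)(1-\beta z)},\qquad\alpha=e^{-2J-2J^*},\quad\beta=e^{2J-2J^*}.$$

Conventions that change the sign of this matrix or transpose it do not affect the argument.

### B. Locality

Distances are measured in the lifted sup-metric.

*Lemma 9:* Let $J\ne J_c$. Let $U\subset U'$ be concentric balls of radii $r$ and $4r$, where $r$ is large and $U'$ is a planar box or a cover of one branched at its center. Condition on all edges outside $U'$. The random-cluster configuration in $U'$ can be coupled with the free one so that, except with probability $Cr^2e^{-\mu r}$:

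- if $J<J_c$, the clusters meeting $U$ coincide and do not reach $\partial U'$;
- if $J>J_c$, the configurations coincide inside a common open circuit surrounding $U$.

*Proof:* Reveal the two configurations edge by edge in the monotone coupling. For $J<J_c$, explore the open clusters of $\partial U'$ in the larger configuration. For $J>J_c$, explore the dual cluster of the outer face in the smaller one. If the exploration stops before reaching $U$, both configurations have the same boundary condition on the remaining component of $U$, and we sample them identically there.

Otherwise an open path, respectively a dual path, crosses $U'\setminus U$. It visits one of $O(r)$ sites midway across, and leaves the planar box of radius $r$ around that site. Now apply (F1), using duality when $J>J_c$. ∎

Since $S$ has $2|S|k^2$ edges,

$$\frac{d\,\Xi(S)}{dJ}=\sum_e\big(\langle\sigma_e\rangle_S-f'/2\big). \tag{3}$$

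Apply Lemma 9 with $r=\lfloor k/10\rfloor$ at each tip, and with $r=\lfloor k/50\rfloor$ at each remaining edge. Up to $O(k^4e^{-\epsilon\mu k})$, the sum (3) has one term per tip, and this term depends only on $n_v$, $k$, and $J$.

As $J\to0$, we have $\Xi(S)\to\sum_v(1-n_v)\log2$. As $J\to\infty$, we have $\Xi(S)\to\log2$. Integrate (3) from $0$ if $J<J_c$, and from $\infty$ if $J>J_c$. Since $|d\mu/dJ|\ge2$, the error is integrable. Thus, for $\mu k\ge1$,

$$\Xi(S)=\chi\log2+\sum_vg_k(n_v)+O(k^4e^{-\epsilon\mu k}), \tag{4}$$

where $\chi\triangleq\mathbf 1_{J>J_c}$ and the function $g_k$ does not depend on $S$.

Formula (4) also holds, uniformly in $N\ge2k$, for the $N\times N$ torus and for its $n$-fold cyclic cover branched at the ends of a horizontal segment of length $k$. Here the area replaces $|S|k^2$. Indeed, there are $O(d)$ edges at distance $d\ge k$ from the segment, and for these we may take $r=\lfloor d/10\rfloor$.

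### C. The Spectrum at a Tip

Let $\mathsf H=(u_{-i-l-1})_{i,l\ge0}$ and $\tilde{\mathsf H}=(u_{i+l+1})_{i,l\ge0}$. The next lemma gives the spectrum of [11], [12] in the form we need.

*Lemma 10:* Let $J\ne J_c$ and $\xi_j\triangleq2q^{j/2}/(1+q^j)$. Then $|u_{\pm(i+1)}|\le e^{-\mu i}$ for $i\ge0$. The nonzero eigenvalues of $\mathsf H^2$ are $\xi_j^2$ for $j\in\mathcal N\setminus\{0\}$. Those of $\tilde{\mathsf H}^2$ are $\xi_j^2$ for $j\in\mathcal N$. All are simple.

*Proof:* Let $\mathcal I\triangleq[\alpha,e^{-\mu}]$. Define $R(z)\triangleq((z-\alpha)(z-\beta))^{-1/2}$ off $[\alpha,1/\alpha]$. We may choose the sign of $u$ so that $u(z)R(z)=z^{-1}R(1/z)$. In the unit disc, $u$ is holomorphic off $\mathcal I$ and has opposite imaginary boundary values on $\mathcal I$. Contracting the contour gives

$$u_{-i-1}=\pm\frac1\pi\int_{\mathcal I}|u(t)|\,t^i\,dt, \tag{5}$$

with a sign independent of $i$. The same formula with $1/u$ gives $u_{i+1}$. Since $|u|=1$ on the unit circle, $|u_{\pm1}|\le1$, and the coefficient bound follows.

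The map $z\mapsto(z-\alpha)/(1-\alpha z)$ takes $\mathcal I$ to $[0,\kappa]$. By the formula for the modulus of Grötzsch's ring [21], there is a conformal map $w$ from the disc minus $\mathcal I$ onto $\{\sqrt q<|w|<1\}$. Normalize it by $w(-1)=1$ and extend it by reflection, so that $w(1/z)=1/w(z)$. It is negative on the gap $(e^{-\mu},e^{\mu})$. Its boundary values on $\mathcal I$ are $\sqrt q\,e^{\pm i\theta(t)}$, where $\theta:\mathcal I\to[0,\pi]$ is a homeomorphism.

For positive $j\in\mathcal N$, put $\zeta\triangleq(w/\sqrt q)^{j/2}$, using the principal branch, and $h_j\triangleq R(\zeta^{-1}-\zeta)$. Across the gap, both $R$ and $\zeta$ are multiplied by $(-1)^j$. Across $\mathcal I$, both $R$ and $u$ change sign, and $\zeta$ becomes $\zeta^{-1}$. Thus $h_j$ has no jump in the disc. Since $\zeta(1/z)=q^{-j/2}\zeta(z)^{-1}$, we also have

$$u(z)h_j(z)+\xi_jz^{-1}h_j(1/z)=-\frac{1-q^j}{1+q^j}\,uR\,(\zeta+\zeta^{-1}),$$

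and the right side has no jump in the disc either. Singularities at the endpoints of $\mathcal I$ are at most inverse square roots, and hence removable. So $h_j$ and the right side are holomorphic on the closed disc. Comparing negative Fourier coefficients shows that the Taylor coefficients of $h_j$ form an eigenvector of $\mathsf H$ with eigenvalue $-\xi_j$.

Suppose a square-summable power series $g$ is orthogonal to all these eigenvectors. By (5),

$$\int_{\mathcal I}|uR|\,g(t)\sin\big(j\theta(t)/2\big)\,dt=0\qquad\text{for all positive }j\in\mathcal N.$$

The sines span $\sin\theta$, respectively $\sin(\theta/2)$, times all polynomials in $\cos\theta$. By Weierstrass' theorem, $g$ vanishes on $\mathcal I$, so $g=0$. The list of eigenvalues of $\mathsf H$ is therefore complete.

Finally, $\mathsf T=(u_{i-l})_{i,l\ge0}$ satisfies $\mathsf T^{\mathsf T}\mathsf T=1-\mathsf H^2$ and $\mathsf T\mathsf T^{\mathsf T}=1-\tilde{\mathsf H}^2$. These operators have the same nonzero eigenvalues, and $\mathsf T$ is injective. By the Toeplitz index theorem, $\dim\ker\mathsf T^{\mathsf T}$ is the winding number of $u$. This is 1 for $J<J_c$ and 0 for $J>J_c$, which accounts for $\xi_0=1$. ∎

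### D. Proof of Claim 4

*The total weight.* Define $B_N$ as $B$ was defined, but with a slit of length $k$ in the $N\times N$ torus. The entries of $B_N/\operatorname{tr}B_N$ are expectations of local flip-invariant observables. By Lemma 9, they converge to those of a matrix $\rho$, and the limit is the same however the two periods tend to infinity. Since $\operatorname{tr}B_N^n$ is the partition function of the cyclic cover, (4) gives

$$\log\operatorname{tr}\rho^n=(1-n)\chi\log2+2g_k(n)+O(k^4e^{-\epsilon\mu k}). \tag{6}$$

The matrix $\rho$ commutes with $\sigma^z_0$, $\sigma^z_k$, and the global flip. Hence it lies in the algebra generated by $\sigma^z_{j-1}\sigma^z_j$ for $1\le j\le k$ and $\sigma^x_j$ for $1\le j<k$. Sending the vertical period to infinity first shows that, on this algebra, $\rho$ represents the state in (F3).

Let $\nu_1,\dots,\nu_k$ be the singular values of $\mathsf T_k=(u_{i-l})_{0\le i,l<k}$. Rotate the Majorana operators by the singular value decomposition. Wick's rule then gives $\rho=2^{-k-1}\prod_i(1+\nu_i\Sigma_i)$. Here the $\Sigma_i$ are commuting involutions whose joint eigenspaces have dimension two, and $\prod_i\Sigma_i=\pm\sigma_0^z\sigma_k^z$. Consequently,

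$$\left.\begin{array}{r}\operatorname{tr}\rho^n\\ |\operatorname{tr}\sigma^z_0\sigma^z_k\rho^n|\end{array}\right\}=2^{1-n}\prod_{i=1}^k\Big[\Big(\frac{1+\nu_i}2\Big)^n\pm\Big(\frac{1-\nu_i}2\Big)^n\Big], \tag{7}$$

with the plus sign in the first case and the minus sign in the second.

Because $|u|=1$ on the circle,

$$(1-\mathsf T_k^{\mathsf T}\mathsf T_k)_{il}=(\mathsf H^2)_{il}+(\tilde{\mathsf H}^2)_{k-1-i,\,k-1-l}.$$

Truncate $\mathsf H^2$ and $\tilde{\mathsf H}^2$ to their first $\lfloor k/2\rfloor$ coordinates. By the coefficient bound, this changes them by $O(k^3e^{-\epsilon\mu k})$ in trace norm, and the right side becomes a direct sum. By Lidskii's inequality, the numbers $1-\nu_i^2$, padded with zeros, are within $O(k^3e^{-\epsilon\mu k})$ in $\ell^1$ of the combined eigenvalues in Lemma 10.

With the plus sign, the logarithm of a factor in (7) is a Lipschitz function of $1-\nu_i^2$ that vanishes at $0$. Also, $1-\nu^2=\xi_j^2$ means $\nu=(1-q^j)/(1+q^j)$. For $J<J_c$, the prefactor $2^{1-n}$ supplies a second factor with $j=0$. Comparing with (6), we find in both regimes that

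$$g_k(n)=\sum_{j\in\mathcal N}\log\frac{1+q^{jn}}{(1+q^j)^n}+O(k^4e^{-\epsilon\mu k}). \tag{8}$$

The sum equals $\log(G_n(+)+G_n(-))$.

*The spins for $J<J_c$.* By Lemma 9, the tips lie in distinct clusters with probability tending to 1. Their spins are therefore asymptotically independent and uniform. Since $G_n(+)=G_n(-)$, the claim follows from (4) and (8).

*The spins for $J>J_c$.* By (F1) and duality, with probability tending to 1 no dual cluster has diameter at least $\sqrt k$. Call a site *exposed* if no dual circuit of diameter less than $\sqrt k$ encloses it. On the preceding event, the exposed sites form one cluster: a path between two of them can be diverted along the open outer boundaries of the dual clusters it meets. All other clusters have diameter $O(\sqrt k)$. Let $s$ be the uniform sign of the exposed cluster.

Apply Lemma 9 with $r=\lfloor k^{2/3}\rfloor$. A site at distance more than $4r$ from the tips is exposed with probability $m+o(1)$, where $m>0$ is the percolation probability in $\mathbb Z^2$. A tip is exposed with probability $m_k(n_v)+o(1)$, for a function $m_k$ that does not depend on $S$. These events are asymptotically independent when the corresponding balls $U'$ are disjoint.

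By Chebyshev's inequality, the mean spin on each side is $sm+o(1)$ in probability. Thus all sides have phase $s$ with probability tending to 1. The variables $s\sigma_v$ are asymptotically independent of each other and of $s$, with means $m_k(n_v)$.

The same argument applies within distance $k$ of the slit in the cyclic cover, uniformly in $N$. It shows that the correlation of the two tips is $m_k(n)^2+o(1)$. This correlation is also the ratio of the two expressions in (7). For fixed $J>J_c$, the $\nu_i$ stay away from zero, so the spectral approximation applies with the minus sign as well. Hence

$$m_k(n)\to\prod_{j\in\mathcal N}\frac{1-q^{jn}}{1+q^{jn}}=\frac{G_n(+)-G_n(-)}{G_n(+)+G_n(-)}.$$

Multiplying the total weight from (4) and (8) by $\frac12\prod_v\frac12(1+c_vm_k(n_v))$ proves the claim. ∎

### E. Proof of Claim 5

We work in a small neighborhood of $J_c$, where $\mu\asymp|J-J_c|\asymp1-\kappa^2$. The asymptotics of $K$ give $\pi^2/\log(1/q)=\log(1/\mu)+O(1)$. Comparison with an integral then gives

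$$\sum_{j\in\mathcal N}\log(1+q^{jn})=\frac{\pi^2}{24n\log(1/q)}+O(1)=\frac{\log(1/\mu)}{24n}+O(1).$$

Thus (4) and (8) prove the claim when $\mu\ge(\log k)^2/k$. In the remaining window, $\log\ell=\log k+O(\log\log k)$. It suffices to show that $\Xi(S)$ varies by $O(\log\log k)$ across this window.

*Comparison with cylinders.* Cutting $S$ along all horizontal sides leaves cylinders of height $k$ and even circumference $N\asymp k$. So does cutting along all vertical sides. Assign each edge $e$ to the cylinder in which it is farther from the boundary, and call this distance $d$. There are $O(d+1)$ edges with a given $d$. Those with $d\le2$ contribute $O(1)$ to (3).

Consider three boundary conditions on a cylinder. Under *free*, the boundary circles are deleted. Under $++$, both are fixed to $+$. Under *wired*, each circle is constant and its sign is summed over. Griffiths' inequalities give

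$$\langle\sigma_e\rangle^{\rm free}\le\langle\sigma_e\rangle_S\le\langle\sigma_e\rangle^{++},\qquad\langle\sigma_e\rangle^{\rm wired}\le\langle\sigma_e\rangle^{++}.$$

The sum of $\langle\sigma_e\rangle^{++}-\langle\sigma_e\rangle^{\rm wired}$ over the cylinder is the derivative of $\log(Z^{++}/Z^{\rm wired})$. This ratio lies in $[\frac14,\frac12]$, because $Z^{\rm wired}=2Z^{++}+2Z^{+-}$ and $Z^{+-}\le Z^{++}$. These differences therefore contribute only $O(1)$ after integration in $J$.

We prove below that, for free and wired conditions and $J\neq J_c$,

$$|\langle\sigma_e\rangle-f'/2|\le C\big(d^{-1}e^{-\epsilon\mu d}+\ell/k^2\big). \tag{9}$$

The sum of these bounds over all edges is $O(\ell)$. By (3), the variation of $\Xi(S)$ across the window is then at most

$$C+C\int_0^{(\log k)^2/k}\min\{k,1/\mu\}\,d\mu=O(\log\log k),$$

as required.

*Proof of (9).* By (F2), $V=\bigotimes_pV_p$ with $V_p=\cosh\gamma+\sinh\gamma\,(\tau_3\cos\vartheta+\tau_1\sin\vartheta)$, where

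$$\cosh\gamma=\cosh\mu+1-\cos p,$$

$$e^{i\vartheta}\sinh\gamma=\cosh2J\,(1-\sinh2J^*\cos p)+i\sinh2J^*\sin p.$$

In particular, $\gamma\asymp\mu+p$, $0<\vartheta<\pi$, and $e^{-2i\vartheta}=u(e^{ip})^2$. Let $e_\pm$ be the unit eigenvectors of $V_p$, with $e_+=(\cos\frac\vartheta2,\sin\frac\vartheta2)$ the leading one.

The boundary vectors are products of unit vectors $a_p$. For wired conditions $a_p=(1,0)$. For free conditions $a_p\propto e^{J\tau_3}(\sin\frac p2,\cos\frac p2)$. Hence

$$\langle\sigma_e\rangle=\frac2N\sum_p\frac{\langle a_p,V_p^{y}O_pV_p^{y'}a_p\rangle}{\langle a_p,V_p^{y+y'}a_p\rangle},\qquad y,y'\ge d-1,\quad y+y'\ge k-2. \tag{10}$$

For an edge along a ring, $O_p=\tau_3$. For an edge between rings, differentiating the corresponding factor of the transfer matrix gives

$$O_p=\coth2J-\sinh2J^*\,e^{J\tau_3}(\tau_1\sin p-\tau_3\cos p)e^{-J\tau_3}.$$

In both cases $O_p$ is bounded, and its off-diagonal entries in the basis $e_\pm$ are $O(\sin\vartheta+p)=O(p/(p+\mu))$.

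Write $a_p\propto e_++r_pe_-$. For $p\le\pi/2$, non-negativity of $a_p$ gives $\langle a_p,e_+\rangle\ge\frac12\sin\vartheta\ge\epsilon p/(p+\mu)$. For $p>\pi/2$, both vectors have first coordinate at least $1/\sqrt2$. Since $p\ge\pi/N$, it follows that

$$|r_p|\le C(1+\mu/p)\le C(1+\gamma k).$$

Let $h(p)\triangleq\langle e_+,O_pe_+\rangle$. Expanding in the basis $e_\pm$, each ratio in (10) differs from $h(p)$ by at most

$$Ce^{-2\gamma(d-1)}+Cr_p^2e^{-2\gamma(k-2)}\le Ce^{-\gamma d}.$$

The average of these errors over $p$ is $O(d^{-1}e^{-\epsilon\mu d})$.

Finally, $-2\,d\vartheta/dp$ is the sum or difference of the Poisson kernels with parameters $\alpha$ and $e^{-\mu}$. So $h$ has total variation $O(1)$, and $h'$ has total variation $O(1/\mu)$. The midpoint rule gives

$$\frac2N\sum_ph(p)=\frac1\pi\int_0^\pi h(p)\,dp+O\Big(\min\Big\{\frac1N,\frac1{\mu N^2}\Big\}\Big).$$

The error is $O(\ell/k^2)$. Letting $k,d\to\infty$ at fixed $J$ and using Lemma 9 identifies the main term as $f'/2$. This proves (9), and with it Claim 5. ∎
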